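# Causal Order Recovery in High Dimensional Standardized Linear Models using Squared Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of causally ordering $n$ Gaussian variables when each may depend on all earlier ones and the data are standardized. The weights are independent and of size $n^{-1/2}$, and the noise variances are drawn from an unknown law. Standardization may be applied after the data are generated, or internally at every variable. Earlier identifiability results for these two schemes concern forests, equal noise variances and infinite samples. We show that the squared sample correlations recover the order of all but a vanishing fraction of the pairs, in polynomial time, once the sample size $N$ satisfies $N/\sqrt n\to\infty$. The one exception is internal standardization with equal noise variances. For Gaussian weights, both restrictions are necessary. With $N=o(\sqrt n)$ no method asymptotically beats random guessing, and in the exceptional case no method is consistent even given the exact correlation matrix.

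## 1 Introduction

A basic step of causal discovery is to order variables $X_1,\dots,X_n$ so that causes precede effects. Once the order is known, direct effects become regression coefficients. The task is especially hard for dense linear Gaussian models. Every order fits the distribution exactly, and a complete graph has no conditional independences to test. Marginal variances often reveal the order in simulations, but they depend on the units, and so data are commonly standardized (Reisach et al., 2021). We ask how much of the order survives this step.

To fix a model, number the variables in causal order and let
$$Y_j=\sqrt{\alpha/n}\,\sum_{i<j}w_{ji}X_i+\sqrt{s_j}\,\xi_j, \tag{1}$$
where the $\xi_j$ are independent standard normal noises and $\alpha>0$ is fixed. The weight vectors $w_j=(w_{ji})_{i<j}$ and the noise variances $s_j$ are drawn once at random. The factor $n^{-1/2}$ keeps signal and noise comparable. Given the parameters, let $\Sigma_{<j}$ be the covariance matrix of $X_1,\dots,X_{j-1}$. The variance of $Y_j$ is then
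$$v_j=s_j+\frac{\alpha}{n}\,w_j^T\Sigma_{<j}w_j. \tag{2}$$
There are two ways to complete the model.

1. **Post-hoc model:** $X_j=Y_j$, and only the finished data are standardized.
2. **Internal model:** $X_j=Y_j/\sqrt{v_j}$, so each variable is standardized before it acts on later ones (Ormaniec et al., 2025).

In both cases we draw $N$ samples, normalize the sample vector of each variable, and shuffle the labels.

Ormaniec et al. (2025) introduced internal standardization to remove traces of the order. They proved that post-hoc models can be partly identifiable where internal models are not. Their analysis leaves two matters open.

1. It treats forests with equal noise variances. Complete graphs, whose Markov equivalence class contains all $n!$ orders, are not covered.
2. It assumes that the distribution is known exactly. Regressing a variable on all the others takes at least about $n$ samples, and a typical single correlation in (1) is below sampling noise when $N\ll n$.

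Can the order of a dense standardized model be learned, and from how many samples? Call an estimator *consistent* if its expected fraction of wrongly ordered pairs tends to zero as $n\to\infty$. We prove the following.

1. One polynomial time algorithm is consistent whenever $N/\sqrt n\to\infty$, except in the internal model with equal noise variances. It is not told $\alpha$, the parameter laws, or which model produced the data (Theorem 5).
2. For Gaussian weights, no estimator is consistent when $N=O(\sqrt n)$, and none asymptotically beats guessing when $N=o(\sqrt n)$ (Theorem 4).
3. For Gaussian weights, the internal model with equal noise variances admits no consistent estimator at any sample size (Theorem 3).

The sample threshold thus has no logarithmic gap. Moreover, equal noise variances, the classical sufficient condition for identifiability, become the only obstruction under internal standardization. We first place these results among earlier ones.

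## 2 Related work

Linear Gaussian models with equal noise variances are identifiable (Peters and Bühlmann, 2014), and can be ordered by conditional variances (Chen et al., 2019). Gao et al. (2022) found the optimal sample size for exact graph recovery in this setting, which grows at least linearly in the in-degree. These results use the original units. Our target, an approximate order, is weaker than the graph, but we allow in-degrees up to $n-1$ and discard the units.

Reisach et al. (2023) showed that coefficients of determination often increase along the order after post-hoc standardization, and analyzed this on chains. Ormaniec et al. (2025) is the closest work. For forests with equal noise variances and weights larger than one in modulus, they orient all but at most one edge in each undirected component of the post-hoc model. They also prove non-identifiability of Gaussian internal models on forests with equal noise variances. Herman et al. (2025) observed empirically that some sortability remains in denser internal models. Reisach et al. (2026) proposed a sorting criterion based on the topology of random graphs. We know of no earlier result that determines the sample threshold for (1), or decides the internal model on complete graphs.

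Our proofs use several existing ideas. For an independently chosen $w$, the form $w^TBw$ is the first moment of the spectral measure induced by $w$, and it is close to its tracial value. This is the trace condition of Janzing et al. (2010) and the first moment coincidence of Liu and Chan (2018). We apply a quantitative version at every variable. The algorithm combines denoising by Grothendieck's inequality (Alon and Naor, 2006; Guédon and Vershynin, 2016), the four-point condition for trees (Buneman, 1974), and spectral seriation (Atkins et al., 1998). Theorem 3 compares the model with a density of inverse Wishart form, in line with the order invariance of Wishart priors (Geiger and Heckerman, 2002). Theorem 4 bounds relative entropy one variable at a time, as Bubeck and Ganguly (2018) do for Wishart matrices.

## 3 Profiles of squared correlations

We begin with the generating assumption and the objects of the analysis.

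**Assumption 1.** The $w_{ji}$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms. Independently of them, the $s_j$ are i.i.d. from a fixed law $\nu$ on $[s_-,s_+]\subset(0,\infty)$.

This assumption is in force throughout. The weights may have an atom at zero, so random graphs of any fixed edge density are included. By *Gaussian weights* we mean $w_{ji}\sim\mathcal N(0,1)$. Constants $C,c,K>0$, and those in $O(\cdot)$, depend only on $\alpha$, $\nu$ and the sub-Gaussian bound.

We write $\Sigma$ and $R$ for the covariance and correlation matrices given the parameters, and $\|\cdot\|$ for the operator or Euclidean norm. We take $n\ge3$ and put
$$t_j=\frac{j-1}{n},\qquad \tau(B)=\frac{\operatorname{tr}B}{n},\qquad \varepsilon=\frac{\sqrt n}{N}+\frac{\log n}{\sqrt n}.$$

**Definition 1 (Data and loss).** Let $x_j\in\mathbb R^N$ hold the samples of $X_j$, and let $u_j=x_j/\|x_j\|$. The data are $(u_{\sigma(1)},\dots,u_{\sigma(n)})$ for an independent uniform permutation $\sigma$. The loss $L$ of an estimate $\hat\sigma$ is the fraction of pairs that $\hat\sigma$ and $\sigma$ order differently.

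Random guessing has $\mathbb EL=1/2$. Subtracting sample means would only replace $N$ by $N-1$.

**Definition 2 (Exceptional case).** The exceptional case is the internal model with $\nu$ a point mass.

**Definition 3 (Profiles).** Let $S\sim\nu$ and $\mu=\mathbb ES$. For $t\in[0,1]$ and $s\in[s_-,s_+]$, define
$$\begin{aligned}
\text{post-hoc:}&\quad \beta(t,s)=\alpha, & V(t,s)&=s+\mu(e^{\alpha t}-1),\\
\text{internal:}&\quad \beta(t,s)=\alpha/(s+\alpha t), & V(t,s)&=1.
\end{aligned}$$
Let $\bar\beta(t)=\mathbb E\beta(t,S)$ and $\Gamma(t)=\int_0^t\bar\beta$. Let $m$ solve
$$m'(t)=\mathbb EV(t,S)^2+2\bar\beta(t)m(t),\qquad m(0)=0. \tag{3}$$
The cause profile and the effect profile are
$$f=\frac{V^2+\beta m}{V}\,e^{-\Gamma},\qquad g=\frac{\beta}{V}\,e^{\Gamma}. \tag{4}$$

Both profiles are smooth, bounded and bounded away from zero. We put $\varphi=\log f$, $\psi=\log g$ and $r=\varphi-\psi$. A subscript $j$ on $V,f,g,\varphi,\psi,r$ means evaluation at $(t_j,s_j)$. We also write $\beta_j^\circ=\beta(t_j,s_j)$.

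**Definition 4 (Squared correlation matrices).** Let $H,M,G$ be symmetric with zero diagonal, and for $i<j$ let
$$H_{ij}=n\big(\langle u_i,u_j\rangle^2-1/N\big),\qquad M_{ij}=nR_{ij}^2,\qquad G_{ij}=f_ig_j.$$

**Definition 5 (Cut norm and its relaxation).** For an $n\times n$ matrix $B$, let
$$\|B\|_\square=\frac1{n^2}\max_{a,b\in[-1,1]^n}a^TBb,\qquad \|B\|_*=\frac1{n^2}\max\sum_{i,j}B_{ij}\langle a_i,b_j\rangle,$$
where the second maximum is over unit vectors $a_i,b_j$.

The first maximum is attained at sign vectors, and the second is a semidefinite program. Grothendieck's inequality gives $\|B\|_\square\le\|B\|_*\le2\|B\|_\square$ (see Alon and Naor, 2006).

The matrix $H$ is observed up to relabeling, while $G$ treats the earlier and the later member of each pair differently. The next section shows that the two are close in cut norm.

## 4 Squared correlations in high dimensions

### 4.1 Core lemmas

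Let $\mathcal F_j$ be generated by all the noise variances and by $w_1,\dots,w_j$.

**Lemma 1 (Sequential first moment coincidence).** Let $B_j$ be symmetric and $\mathcal F_{j-1}$-measurable, with $\|B_j\|\le1$ and $\|B_j\|_F^2\le d_j$ for deterministic $d_j$. Put $d=\sum_jd_j$. With probability at least $1-2e^{-x}$,
$$\Big|\sum_j\big(w_j^TB_jw_j-\operatorname{tr}B_j\big)\Big|\le C(\sqrt{dx}+x).$$

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013), in moment generating form, gives
$$\mathbb E\big[e^{\lambda(w_j^TB_jw_j-\operatorname{tr}B_j)}\mid\mathcal F_{j-1}\big]\le e^{C\lambda^2d_j}\quad\text{for }|\lambda|\le c.$$
Iterate over $j$ and apply Chernoff's bound. ∎

**Lemma 2 (Bounded covariance).** With probability at least $1-Ce^{-cn}$, we have $\|\Sigma\|\le K$ and $\|R\|\le K$.

*Proof.* Write $X=AX+D\xi$. Here $D$ is a bounded diagonal matrix, and $A$ is a bounded diagonal matrix times $W/\sqrt n$, where $W=(w_{ji})$ is strictly lower triangular. Split the indices into $k$ consecutive blocks of nearly equal size, with $k$ constant.

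A $p\times p$ matrix with independent centered sub-Gaussian entries has norm at most $C\sqrt p$ with probability $1-2e^{-p}$ (Vershynin, 2018, Theorem 4.4.5). So, with the stated probability, $\|A\|\le C$ and the block diagonal part $A_0$ of $A$ has norm at most $C/\sqrt k$. Choose $k$ so that this is at most $1/2$. Since $A-A_0$ is strictly block triangular,
$$(I-A)^{-1}=\sum_{l=0}^{k-1}\big[(I-A_0)^{-1}(A-A_0)\big]^l(I-A_0)^{-1}$$
has bounded norm. This bounds $\Sigma$. It also bounds $R$, because $\Sigma_{jj}\ge\min(1,s_-)$. ∎

### 4.2 The population matrix

**Theorem 1 (Limit of squared correlations).** Let $\delta=\sqrt{(\log n)/n}$. With probability at least $1-C/n$, we have $\|M-G\|_\square\le C\delta$.

*Proof.* Put $\beta_j=\alpha$ in the post-hoc model and $\beta_j=\alpha/v_j$ in the internal model. For $i<j$, define
$$z_{ij}=(\Sigma_{<j}w_j)_i,\qquad E_{ij}=(\Sigma_{<j}^2)_{ii},\qquad m_j=\tau(\Sigma_{<j}^2).$$
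Then $\Sigma_{ij}=\sqrt{\beta_j/n}\,z_{ij}$, and $z_{ij}^2$ is a rank one quadratic form in $w_j$ with trace $E_{ij}$.

We apply Lemma 1 after multiplying the $j$th matrix by the indicator of $\|\Sigma_{<j}\|\le K$. On the event of Lemma 2 all these indicators equal one. With probability $1-C/n$, the following hold for all $i<j$, for $k=1,2$ and for all sign vectors $a,b$:
$$\frac1n w_j^T\Sigma_{<j}^kw_j=\tau(\Sigma_{<j}^k)+O(\delta), \tag{5}$$
$$\frac1n\sum_{i<l<j}\beta_l^\circ(z_{il}^2-E_{il})=O(\delta), \tag{6}$$
$$\frac1{n^2}\sum_{i<j}a_ib_j(z_{ij}^2-E_{ij})=O(n^{-1/2}). \tag{7}$$
For (5) and (6), take $d=n$ and $x=4\log n$. For (7), the matrices are $b_j\Sigma_{<j}\operatorname{diag}(a_{<j})\Sigma_{<j}$, and we take $d=n^2$ and $x=3n$. Union bounds complete these claims.

By Hoeffding's inequality and Riemann approximation, we may also assume that for all $j$,
$$\frac1n\sum_{l<j}F(t_l,s_l)=\int_0^{t_j}\mathbb EF(t,S)\,dt+O(\delta),\qquad F\in\{V,\ V^2+2\beta m,\ \beta e^\Gamma\}. \tag{8}$$
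We use the discrete Gronwall inequality in this form: $|e_j|\le C\delta+(C/n)\sum_{l<j}|e_l|$ for all $j\le n$ implies $\max_j|e_j|=O(\delta)$.

*Variances.* In the internal model $\tau(\Sigma_{<j})=t_j$, so (2) and (5) give $v_j=s_j+\alpha t_j+O(\delta)$. In the post-hoc model they give
$$\Sigma_{jj}=s_j+\frac\alpha n\sum_{l<j}\Sigma_{ll}+O(\delta).$$
By (8), $V_j$ satisfies the same relation, and Gronwall's inequality applies. Hence in both models
$$\Sigma_{jj}=V_j+O(\delta),\qquad \beta_j=\beta_j^\circ(1+O(\delta)). \tag{9}$$

*Traces of squares.* By (5) and (9), adding variable $j$ increases the squared Frobenius norm of the covariance matrix by
$$\Sigma_{jj}^2+\frac{2\beta_j}{n}w_j^T\Sigma_{<j}^2w_j=V_j^2+2\beta_j^\circ m_j+O(\delta).$$
Sum these increments and compare with (3), using (8) and Gronwall's inequality. This gives $m_j=m(t_j)+O(\delta)$.

*Rows.* Split $E_{ij}=\sum_{l<j}\Sigma_{il}^2$ at $l=i$. Using (5), (6), (9) and $E_{ij}\le K^2$,
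$$\begin{aligned}
E_{ij}&=\Sigma_{ii}^2+\frac{\beta_i}{n}w_i^T\Sigma_{<i}^2w_i+\frac1n\sum_{i<l<j}\beta_lz_{il}^2\\
&=V_i^2+\beta_i^\circ m(t_i)+\frac1n\sum_{i<l<j}\beta_l^\circ E_{il}+O(\delta).
\end{aligned}$$
Now (8) with $F=\beta e^\Gamma$ and Gronwall's inequality yield
$$E_{ij}=\big(V_i^2+\beta_i^\circ m(t_i)\big)e^{\Gamma(t_j)-\Gamma(t_i)}+O(\delta).$$

Finally, $M_{ij}=\beta_jz_{ij}^2/(\Sigma_{ii}\Sigma_{jj})$ for $i<j$. Bounded row and column factors enlarge the cut norm by at most a constant factor. By (7), we may therefore replace $z_{ij}^2$ by $E_{ij}$ at cost $O(\delta)$. The resulting entries are $f_ig_j+O(\delta)$. ∎

**Remark 1.** In the post-hoc model with $\nu$ a point mass at $s$, (9) gives $\Sigma_{jj}=se^{\alpha t_j}+O(\delta)$. Sorting the raw sample variances would then be consistent as soon as $N\to\infty$. The $\sqrt n$ cost proved below is, in this case, entirely due to standardization.

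### 4.3 The empirical matrix

For an $N\times N$ matrix $B$, let $\Pi(B)=B-(\operatorname{tr}B/N)I$. This is an orthogonal projection for the Frobenius norm.

**Theorem 2 (Empirical squared correlations).** If $\varepsilon\le c$, then $\|H-G\|_\square\le C\varepsilon$ with probability at least $1-C/n$.

*Proof.* Condition on parameters with $\|R\|\le K$. By Theorem 1 it suffices to compare $H$ with $M$. Rescale the variables to unit variance, which leaves $H$ unchanged. The data matrix is then $ZR^{1/2}$, where $Z$ is an $N\times n$ standard Gaussian matrix. Define
$$U_{ij}=N^{-2}\big(\langle x_i,x_j\rangle^2-\|x_i\|^2\|x_j\|^2/N\big).$$
We have $\mathbb E\langle x_i,x_j\rangle^2=N+N(N+1)R_{ij}^2$ and $\mathbb E\|x_i\|^2\|x_j\|^2=N^2+2NR_{ij}^2$. Thus $\mathbb EU_{ij}=(1+(N-2)/N^2)R_{ij}^2$, also when $i=j$.

For $a\in\{-1,0,1\}^n$, put
$$\Phi_a=\Big\|\Pi\Big(\sum_ia_ix_ix_i^T\Big)\Big\|_F,\qquad\text{so that}\qquad \Phi_a^2=N^2a^TUa.$$
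Since $\operatorname{tr}R^2\le Kn$, we have $\mathbb E\Phi_a^2\le CN^2n$. The matrix inside $\Pi$ is $ZBZ^T$ with $\|B\|\le K$, so the gradient of $\Phi_a$ in $Z$ has Euclidean length at most $2K\|Z\|$.

We use the Gaussian inequality $\|\Phi-\mathbb E\Phi\|_{L^p}\le C\sqrt p\,\||\nabla\Phi|\|_{L^p}$, valid for locally Lipschitz $\Phi$ and $p\ge2$ (Pisier, 1986). The $L^n$ norm of $\|Z\|$ is at most $C\sqrt{n+N}$. Hence
$$\|\Phi_a-\mathbb E\Phi_a\|_{L^n}\le C\sqrt{n(n+N)}.$$
The same bound holds for $(\mathbb E\Phi_a^2)^{1/2}-\mathbb E\Phi_a$, which is at most the standard deviation. By Markov's inequality for the $n$th moment,
$$|\Phi_a-(\mathbb E\Phi_a^2)^{1/2}|\le C\sqrt{n(n+N)}$$
with probability at least $1-e^{-3n}$. Take a union bound over $a$ and use $\sqrt{n+N}/N\le2\varepsilon$. For all $a$ we obtain
$$\Big|\sum_{i,j}a_ia_j(U_{ij}-R_{ij}^2)\Big|\le Cn\varepsilon.$$
For sign vectors $a,b$, apply this to $(a+b)/2$ and $(a-b)/2$ and subtract. It follows that the matrix with entries $n(U_{ij}-R_{ij}^2)$ has cut norm $O(\varepsilon)$.

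Since $\sqrt{(\log n)/N}\le\varepsilon/2$, chi-square tails give $d_j:=\|x_j\|^2/N=1+O(\varepsilon)$ for all $j$, with probability $1-C/n$. Then $U_{jj}=1+O(\varepsilon)$, so deleting the diagonal of the above matrix costs $O(\varepsilon)$. Off the diagonal, $H_{ij}=nU_{ij}/(d_id_j)$. Since $\|M\|_\square\le K$, these row and column factors cost another $O(\varepsilon)$. ∎

We next ask when $G$ determines the order, and when nothing does.

## 5 Identifiability of the causal order

### Identifiable cases

For $i<j<k<l$, the matrix $\Lambda_{ij}=\log G_{ij}$ satisfies
$$\Lambda_{ik}+\Lambda_{jl}=\Lambda_{il}+\Lambda_{jk}=\Lambda_{ij}+\Lambda_{kl}-(r_k-r_j). \tag{10}$$
If $r_j\ne r_k$, one of the three pairings stands out, and it separates the two early variables from the two late ones. The next lemma shows that near ties are rare.

**Lemma 3 (Rare ties).** Outside the exceptional case, for all $s\in[s_-,s_+]$, $y\in\mathbb R$ and $0<x\le1$,
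$$\frac1n\#\{j:|r(t_j,s)-y|\le x\}\le C(x^{1/3}+1/n).$$

*Proof.* It suffices to treat $\varrho=e^r=(V^2/\beta+m)e^{-2\Gamma}$, which is bounded above and below. We claim that $\partial_t\varrho$ has at most two zeros, and that $\{t:|\partial_t\varrho|\le\lambda\}$ has length at most $C\sqrt\lambda$.

In the post-hoc model, put $\omega=e^{-\alpha t}$. Then $Ve^{-\alpha t}=\mu+(s-\mu)\omega$, and (3) gives
$$\partial_t\varrho=\mu^2-2\mu(s-\mu)\omega+\big(\operatorname{Var}S-2(s-\mu)^2\big)\omega^2.$$
This is a nonzero polynomial of degree at most two. Suppose its modulus is at most $\lambda$ on a subset of $[e^{-\alpha},1]$ of length $\ell$. Choose three points there, pairwise at least $\ell/3$ apart. Lagrange interpolation at $\omega=0$ gives $\mu^2\le27\lambda/\ell^2$, which proves the claim.

In the internal model, (3) gives
$$\partial_t\varrho=2\bar\beta e^{-2\Gamma}\Big(\frac1{\bar\beta}-t-\frac s\alpha\Big). \tag{11}$$
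Since $\partial_t\beta=-\beta^2$, the bracket has derivative $\operatorname{Var}\beta(t,S)/\bar\beta^2$. This is bounded away from zero when $\nu$ is not a point mass, and the claim follows again.

Thus $\varrho$ has at most three monotone pieces. The set $\{t:|\varrho-y|\le x\}$ consists of at most three intervals, of total length at most $C\sqrt\lambda+6x/\lambda$. Take $\lambda=x^{2/3}$ and count grid points. ∎

Pairings cannot distinguish an order from its reverse. For that we use an asymmetry between the profiles.

**Lemma 4 (Profile asymmetry).** In both models, for $t>0$ and $s\ne s'$,
$$|\varphi(t,s)-\varphi(t,s')|<|\psi(t,s)-\psi(t,s')|.$$
In the post-hoc model with $\nu$ a point mass at $s$, we have $f(t,s)=s(1+\alpha t)$ and $g(t,s)=\alpha/s$.

*Proof.* Fix $t>0$, so that $m>0$. The function $\psi$ is strictly decreasing in $s$. By (4), $d\varphi/d\psi$ equals $(\alpha m-V^2)/(\alpha m+V^2)$ in the post-hoc model and $\beta m/(1+\beta m)$ in the internal model. Both have modulus below one. For the last statement, substitute $V=se^{\alpha t}$ and $m=s^2te^{2\alpha t}$. ∎

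### Tools for the lower bounds

**Lemma 5 (Information and loss).** Let $\mathcal I$ be the mutual information between $\sigma$ and the observation. Every estimator satisfies
$$\mathbb EL\ge\frac12-\sqrt{2\mathcal I/n}\qquad\text{and}\qquad\mathbb EL\ge2e^{-2-\mathcal I/n}-\frac2n.$$

*Proof.* Let $J=\binom n2L$. For $\lambda>0$, the Donsker–Varadhan inequality gives
$$-\lambda\mathbb EJ\le\mathcal I+\log\mathbb E_0e^{-\lambda J},$$
where $\mathbb E_0$ makes $\sigma$ and $\hat\sigma$ independent. Under $\mathbb E_0$, $J$ is the inversion count of a uniform permutation. It is therefore a sum of independent uniform variables on $\{0,\dots,j-1\}$, for $j\le n$.

Hoeffding's lemma bounds the logarithm by $-\lambda n(n-1)/4+\lambda^2n(n-1)^2/8$. Optimizing $\lambda$ gives the first claim. We also have
$$\mathbb E_0e^{-\lambda J}\le\frac{(1-e^{-\lambda})^{-n}}{n!}\le\Big(\frac{e(1+1/\lambda)}{n}\Big)^n.$$
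If $ne^{-2-\mathcal I/n}>1$, set $1+1/\lambda$ equal to this number. Then $\mathbb EJ\ge n/\lambda$, which gives the second claim. Otherwise that claim is trivial. ∎

**Lemma 6 (Second moments).** For Gaussian weights, $\mathbb E\Sigma_{jj}^2\le C$ in both models. In the internal model, $\mathbb E\|\Sigma_{<j}\|_F^2\le(j-1)e^{2\alpha/s_-}$.

*Proof.* For positive semidefinite $B$ we have $\mathbb E(w^TBw)^2\le3(\operatorname{tr}B)^2$. In the post-hoc model, (2) therefore gives
$$\|\Sigma_{jj}\|_{L^2}\le s_++\frac{\sqrt3\,\alpha}n\sum_{i<j}\|\Sigma_{ii}\|_{L^2}.$$
In the internal model, $\Sigma_{jj}=1$ and $\beta_j\le\alpha/s_-$, so
$$\mathbb E\|\Sigma_{<j+1}\|_F^2\le\Big(1+\frac{2\alpha}{ns_-}\Big)\mathbb E\|\Sigma_{<j}\|_F^2+1.$$
Iterate both bounds. ∎

We also use the elementary inequality
$$0\le x-1-\log x\le(x-1)^2/x\qquad(x>0). \tag{12}$$

### The non-identifiable case

In the exceptional case (11) vanishes, so (10) says nothing. The following theorem shows that no other statistic is consistent either.

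**Theorem 3 (Equal variances hide the order).** Consider the internal model with Gaussian weights and $\nu$ a point mass at $s$. If the relabeled matrix $R$ is observed exactly, then
$$\mathcal I\le\frac{\alpha}{2s}e^{2\alpha/s}\,n.$$
Consequently, every estimator has $\mathbb EL\ge c-2/n$, whatever the sample size.

*Proof.* We compute the density of $R=\Sigma$. Put $\theta=ns/\alpha$, $b_j=w_j/\sqrt\theta$ and $\kappa_j=1+b_j^TR_{<j}b_j$. The model reads
$$\sqrt{\kappa_j}\,X_j-b_j^TX_{<j}=\xi_j.$$
This is a triangular factorization of $R^{-1}$, so
$$\operatorname{tr}R^{-1}=\sum_j(\kappa_j+\|b_j\|^2),\qquad\det R_{<j}=\prod_{i<j}\kappa_i^{-1}. \tag{13}$$

The part of column $j$ above the diagonal is $R_{<j}b_j/\sqrt{\kappa_j}$. As a function of $b_j$, it is a diffeomorphism onto $\{y:y^TR_{<j}^{-1}y<1\}$. Its Jacobian is
$$\det(R_{<j})\,\kappa_j^{-(j-1)/2}\det\Big(I-\frac{b_jb_j^TR_{<j}}{\kappa_j}\Big)=\det(R_{<j})\,\kappa_j^{-(j+1)/2}.$$
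Hence $R$ has a positive density on the set of all positive definite correlation matrices. Since $b_j\sim\mathcal N(0,I/\theta)$, (13) shows that this density is
$$p(R)\propto e^{-\theta\operatorname{tr}(R^{-1})/2}\prod_je^{\theta\kappa_j/2}\,\kappa_j^{\,n-(j-1)/2}.$$
Let $\bar\kappa_j=1+(j-1)/\theta$. Using $\prod_j\kappa_j=1/\det R$, we can write $p=Fe^\Xi$ with
$$F(R)\propto(\det R)^{-n-\theta/2}e^{-\theta\operatorname{tr}(R^{-1})/2},\qquad \Xi(R)=\frac\theta2\sum_j\Big(\kappa_j-\bar\kappa_j-\bar\kappa_j\log\frac{\kappa_j}{\bar\kappa_j}\Big).$$

The function $F$ is invariant under relabeling, and $\Xi\ge0$ everywhere by (12). The marginal density of the observed matrix is an average of relabelings of $p$, so it is at least $F$. Therefore $\mathcal I\le\mathbb E\log(p/F)=\mathbb E\Xi$.

Given $R_{<j}$, the variable $\kappa_j\ge1$ has mean $\bar\kappa_j$ and variance $2\|R_{<j}\|_F^2/\theta^2$. By (12) and Lemma 6,
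$$\mathbb E\Xi\le\frac\theta2\sum_j\mathbb E(\kappa_j-\bar\kappa_j)^2=\frac1\theta\sum_j\mathbb E\|R_{<j}\|_F^2\le\frac{n^2e^{2\alpha/s}}{2\theta}.$$
This is the stated bound. Samples can be simulated from the observed matrix, so Lemma 5 finishes the proof. ∎

### Impossibility with few samples

**Theorem 4 (Sample lower bound).** For Gaussian weights, in both models and for every $\nu$, the data of Definition 1 satisfy $\mathcal I\le CN^2$. Consequently, every estimator has
$$\mathbb EL\ge\max\Big\{\frac12-\frac{CN}{\sqrt n},\ \ 2e^{-2-CN^2/n}-\frac2n\Big\}.$$

*Proof.* The law of $n$ independent uniform unit vectors is invariant under relabeling. So $\mathcal I$ is at most the relative entropy of $(u_1,\dots,u_n)$ with respect to that law.

Let $\mathcal G_j$ be generated by $\mathcal F_{j-1}$ and $x_1,\dots,x_{j-1}$. Given $\mathcal G_j$, the sample vector $y_j$ of $Y_j$ is centered Gaussian with covariance
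$$\Omega_j=s_jI+\frac\alpha n\sum_{i<j}x_ix_i^T,$$
and $u_j=y_j/\|y_j\|$ in both models. Compare this Gaussian with the isotropic one of the same trace, whose direction is uniform. All eigenvalues involved are at least $s_-$. By (12), the relative entropy is at most $\|\Pi(\Omega_j)\|_F^2/(2s_-^2)$. The chain rule, convexity and data processing now give
$$\mathcal I\le C\sum_j\mathbb E\|T_j\|_F^2,\qquad T_j=\frac1n\sum_{i<j}\Pi(x_ix_i^T). \tag{14}$$

Given the parameters, $x_j\sim\mathcal N(0,\Sigma_{jj}I)$. Hence $\mathbb E\|x_j\|^4\le CN^2$ by Lemma 6. We claim that
$$\mathbb E[\Pi(x_jx_j^T)\mid\mathcal G_j]=\beta_j^\circ T_j+\Delta_j,\qquad\mathbb E\|\Delta_j\|_F^2\le CN^2/n. \tag{15}$$
In the post-hoc model, $\Delta_j=0$. In the internal model, put $v_j^\circ=s_j+\alpha t_j$ and write
$$x_jx_j^T=y_jy_j^T/v_j^\circ+(1-v_j/v_j^\circ)\,x_jx_j^T.$$
The first term contributes $\beta_j^\circ T_j$. In the second, $v_j$ is a function of the parameters, and $x_j$ is standard normal given them. Also, given $\mathcal F_{j-1}$, $v_j$ has mean $v_j^\circ$ and variance $2\alpha^2\|\Sigma_{<j}\|_F^2/n^2$. Jensen's inequality and Lemma 6 give
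$$\mathbb E\|\Delta_j\|_F^2\le N(N+2)\,\mathbb E(1-v_j/v_j^\circ)^2\le CN^2/n.$$

Expand the square of $T_{j+1}=T_j+\Pi(x_jx_j^T)/n$. Using (15) and $2\langle T_j,\Delta_j\rangle\le\|T_j\|_F^2+\|\Delta_j\|_F^2$, we get
$$\mathbb E\|T_{j+1}\|_F^2\le(1+C/n)\,\mathbb E\|T_j\|_F^2+CN^2/n^2.$$
Since $T_1=0$, every term of (14) is $O(N^2/n)$. Sum over $j$ and apply Lemma 5. ∎

It remains to give a method that succeeds wherever Theorems 3 and 4 allow it.

## 6 Methodology

The method removes the noise from $H$, sorts the variables using (10), and chooses a direction using Lemma 4. If $\varepsilon\ge1/3$, it returns any order.

**Algorithm 1 (Causal ordering from squared correlations).**

*Input:* the $n$ normalized sample vectors. Set $h=1/\log(1/\varepsilon)$.

1. Find the symmetric matrix $\hat G$ of least Frobenius norm with $\|\hat G-H\|_*\le\sqrt\varepsilon$. Clip its entries to $[h,1/h]$ and take logarithms to obtain $\hat\Lambda$.
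2. For every four variables, compute the three sums $\hat\Lambda_{ij}+\hat\Lambda_{kl}$, one for each pairing $ij|kl$. Select the pairing whose sum is farthest from the median of the three.
3. Let $Q_{ij}$ be the fraction of pairs $\{k,l\}$ of other variables for which $ij|kl$ is selected, with $Q_{ii}=0$. Sort the variables by an eigenvector for the largest eigenvalue of $Q-\frac13\mathbf 1\mathbf 1^T$. Put $\hat t_j=(\operatorname{rank}(j)-1)/n$.
4. Let $A_1$ and $A_3$ be the first and last $\lfloor n/3\rfloor$ variables in this order, and $A_2$ the rest. For $j\in A_2$, let $p_j$ and $q_j$ be the averages of $\hat\Lambda_{ij}$ over $i\in A_1$ and over $i\in A_3$. Compute
$$\mathcal D=\frac1{hn^2}\sum_{j,l\in A_2}\Big(1-\frac{|\hat t_j-\hat t_l|}{h}\Big)_+\big(|p_j-p_l|-|q_j-q_l|\big).$$

*Output:* the order of step 3 if $\mathcal D>\sqrt h$ or $-\sqrt h\le\mathcal D<0$, and its reverse otherwise.

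Step 1 is a convex program with a semidefinite representation, and inverse polynomial accuracy suffices below. The remaining steps take $O(n^4)$ operations. Ties may be broken arbitrarily.

**Theorem 5 (Recovery).** There is an absolute constant $\gamma>0$ such that, outside the exceptional case, Algorithm 1 satisfies
$$\mathbb EL\le C\Big(\frac{\sqrt n}{N}+\frac{\log n}{\sqrt n}\Big)^\gamma.$$

*Proof.* We may assume that $\varepsilon$ is below a small constant. Call a quantity *negligible* if it is $O(\varepsilon^{\gamma'})$ for some absolute $\gamma'>0$. This property survives fixed positive powers and multiplication by fixed powers of $1/h$. Note that $1/n$ is negligible. We index the variables by their true positions and work on the event of Theorem 2.

*Step 1.* By Grothendieck's inequality, $\|G-H\|_*\le C\varepsilon\le\sqrt\varepsilon$, so $G$ is feasible. Put $\Delta=\hat G-G$. Feasibility and minimality give
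$$\|\Delta\|_\square\le2\sqrt\varepsilon,\qquad\|\Delta\|_F^2\le2|\langle\Delta,G\rangle|.$$
Split the indices into $k=\lceil\varepsilon^{-1/4}\rceil$ consecutive blocks of nearly equal size. The part of $G$ that joins one block to all later indices has rank one, with bounded factors. The diagonal blocks together have Frobenius norm $O(n/\sqrt k)$. Thus $x=\|\Delta\|_F/n$ satisfies
$$x^2\le Ck\sqrt\varepsilon+Cx/\sqrt k,$$
and so $x\le C\varepsilon^{1/8}$. The off-diagonal entries of $G$ lie in $[h,1/h]$, where the logarithm is $(1/h)$-Lipschitz. The average of $|\hat\Lambda_{ij}-\Lambda_{ij}|$ over $i\ne j$ is therefore at most $\eta=C\varepsilon^{1/8}/h$, which is negligible.

*Step 2.* Take $i<j<k<l$. By (10), the pairing $ij|kl$ is selected if $|r_j-r_k|>\sqrt\eta$ and the six absolute entry errors sum to less than $\sqrt\eta/2$. The second condition fails for a fraction at most $12\sqrt\eta$ of the quadruples.

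For the first condition, fix $j$ and condition on $s_j$. The other $s_k$ are i.i.d., so Lemma 3 bounds the expected number of $k$ with $|r_j-r_k|\le\sqrt\eta$ by $C(n\eta^{1/6}+1)$. Each pair is the middle pair of at most $n^2$ quadruples. By Markov's inequality, outside an event of negligible probability, only a negligible fraction of the quadruples is paired wrongly.

*Step 3.* If all pairings were right, then for $i<j$ we would have
$$Q_{ij}=\frac{\binom{i-1}2+\binom{n-j}2}{\binom{n-2}2}=t_i^2+(1-t_j)^2+O(1/n).$$
View $Q-\frac13\mathbf 1\mathbf 1^T$ as a step kernel on $[0,1]^2$. Its entries are bounded, so by step 2 it is at negligible $L^2$ distance from
$$\min(t,t')^2+(1-\max(t,t'))^2-\frac13=\sum_{k\ge1}\frac{4\cos(k\pi t)\cos(k\pi t')}{k^2\pi^2}.$$
This expansion follows from $\sum_k\cos(kx)/k^2=\pi^2/6-\pi x/2+x^2/4$ on $[0,2\pi]$.

The limit kernel has nonzero eigenvalues $2/(k\pi)^2$, and its leading eigenfunction is $\sqrt2\cos(\pi t)$. The gap below the leading eigenvalue is constant. By the Davis–Kahan theorem, the computed eigenvector, suitably scaled and signed, has negligible mean squared distance $x$ from $(\cos\pi t_j)_j$.

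All but $\sqrt x\,n$ coordinates then have error at most $x^{1/4}$. Since $|\cos\pi t-\cos\pi t'|\ge2|t-t'|^2$, two such coordinates are out of order only if $|t_i-t_j|\le x^{1/8}$. Hence the order of step 3, or its reverse, has negligible loss.

*Step 4.* Reversing the order changes $\mathcal D$ to $-\mathcal D$. For $\mathcal D\ne0$, the output rule keeps exactly one of the two orders. So it suffices to show that the order with negligible loss is kept.

For that order, the average of $|\hat t_j-t_j|$ is negligible, because the rank errors sum to at most twice the number of inversions. Hence $A_1,A_2,A_3$ differ from the true thirds in a negligible fraction of the indices. With the true thirds and exact $\Lambda$, we would have $p_j=\psi_j+\text{const}$ and $q_j=\varphi_j+\text{const}$. The entries of $\hat\Lambda$ are bounded by $1/h$, and the weight in $\mathcal D$ is $(1/h)$-Lipschitz. Therefore $\mathcal D$ differs negligibly from
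$$\mathcal D^*=\frac1{hn^2}\sum_{t_j,t_l\in[1/3,2/3]}\Big(1-\frac{|t_j-t_l|}{h}\Big)_+\big(|\psi_j-\psi_l|-|\varphi_j-\varphi_l|\big).$$
As $\varepsilon\to0$, we have $h\to0$ and $hn\to\infty$, and negligible terms are $o(h)$. There are two cases.

1. Suppose $\nu$ is not a point mass. With $S,S'$ independent draws from $\nu$,
$$\mathbb E\mathcal D^*\to\int_{1/3}^{2/3}\mathbb E\big[\,|\psi(t,S)-\psi(t,S')|-|\varphi(t,S)-\varphi(t,S')|\,\big]\,dt.$$
The limit is positive by Lemma 4. Changing one $s_j$ changes $\mathcal D^*$ by $O(1/n)$, so its variance is $O(1/n)$ by the Efron–Stein inequality. Outside a further event of probability $O(1/n)$, we get $\mathcal D>\sqrt h$.

2. Suppose $\nu$ is a point mass, so the model is post-hoc. By Lemma 4, $\psi_j$ is constant and $|\varphi_j-\varphi_l|$ is comparable to $|t_j-t_l|$. Thus $-Ch\le\mathcal D^*\le-ch$, which gives $-\sqrt h\le\mathcal D<0$.

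The right order is kept in both cases. All excluded events have negligible probability, and $L\le1$ on them. ∎

Theorems 3, 4 and 5 together give the classification.

**Corollary 1 (Condition for consistent ordering).** Let the weights be Gaussian, and let $N=N(n)$ be any sequence. A consistent estimator exists if and only if $N/\sqrt n\to\infty$ and the model is not the exceptional case. When one exists, Algorithm 1 is consistent.

**Remark 2.** The lower bounds are proved only for Gaussian weights. Theorem 3 excludes consistency, but it does not exclude doing better than guessing. We have not optimized $\gamma$, and the constants depend on $\alpha$ and $\nu$. We report no experiments and make no claim about small $n$.

## 7 Conclusions

We determined when the causal order of a dense standardized linear model with Gaussian weights can be learned consistently. The threshold is $\sqrt n$ samples, far fewer than a regression on all the variables needs, and squared correlations attain it in polynomial time. Post-hoc standardization never prevents consistent recovery above this threshold. Internal standardization prevents it exactly when the noise variances are equal. Open questions include the optimal error rate above the threshold, the exceptional case with non-Gaussian weights, and weights that do not shrink with $n$.
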